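# An Exact Condition on Bounded Parameter Sequences for Global Convergence of the Gauss-Newton-Based Broyden's Class Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gauss-Newton-based Broyden's class algorithm for equations whose Jacobian is continuous, symmetric, bounded and uniformly nonsingular. Let the Broyden parameters $\phi_k$ be bounded above and preserve positive definiteness. We prove that the iterates converge to a solution, with a rate estimate, if

$$\sum_k\prod_{j<k}\max\{1,(1+\kappa)\phi_j\}^{-1}=\infty\quad\text{for some }\kappa>0 .$$

For bounded nonnegative sequences and $n\ge2$ unknowns the condition is also necessary. When it fails, the algorithm fails on the gradient of some strongly convex $C^2$ function, for suitable initial data and line search parameters. For a Hölder continuous Jacobian we show that the parameters may also approach the DFP value at a logarithmic speed.

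**Keywords:** Global Convergence, Broyden's Class, Symmetric Nonlinear Equations, Gauss-Newton, Counterexample

## 1. Introduction

The parameters of a regression model are usually estimated by minimizing a smooth loss function $f$. This leads to the equation

$$g(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g=\nabla f$ has a symmetric Jacobian. Saddle point problems and equality constrained problems give equations of the same kind, with indefinite Jacobians.

Li and Fukushima [2] proposed a Gauss-Newton-based BFGS method for (1.1) that uses only values of $g$, and proved its global and superlinear convergence. Gu, Li, Qi and Zhou [3] gave a norm descent version. A convergent DFP method, with its own line search, was obtained in [4]. Li and Zhao [1] kept the line search of [2] and replaced BFGS by Broyden's class. Their main theorem states that $\liminf\|g(x_k)\|=0$ if

$$(1-v)\phi_k^c\le\phi_k\le1-\ell,\qquad v,\ell\in(0,1). \tag{1.2}$$

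Here $\phi_k^c<0$ is the value that makes the updated matrix singular, $\phi_k=0$ is BFGS, and $\phi_k=1$ is DFP.

Both bounds in (1.2) come from convex minimization. Byrd, Nocedal and Yuan [6] extended Powell's BFGS theorem [5] to $0\le\phi_k\le1-\ell$. Zhang and Tewarson [7] and Byrd, Liu and Nocedal [8] treated negative parameters with a safeguard against singularity. Global rates for BFGS are given in [9,10]. Recently Liu, Wang, Wen, Yuan and Zhang [11] showed that DFP with strong Wolfe steps can fail on a strongly convex function.

Which sequences $\{\phi_k\}$ make the algorithm of [1] globally convergent? To our knowledge, the results above leave this open. Define

$$P_k(\kappa)=\prod_{j<k}\max\{1,(1+\kappa)\phi_j\},\qquad S_k(\kappa)=\sum_{j<k}\frac1{P_j(\kappa)} .$$

The answer is the condition

$$S_\infty(\kappa)=\infty\quad\text{for some }\kappa>0. \tag{1.3}$$

Under the assumptions of [1] on $g$, and without changing the iteration, we prove the following.

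1. If $\phi_k>\phi_k^c$ and $\sup\phi_k<\infty$, the error is $O(e^{-cS_k(\kappa)})$ for every $\kappa>0$ (Theorem 4.1). Thus (1.3) can replace both bounds in (1.2). Under (1.2), the conclusion of [1] improves to R-linear convergence of the iterates.
2. For bounded nonnegative sequences and $n\ge2$, (1.3) is necessary and sufficient for convergence on all problems and for all choices of the other data (Theorem 5.2). For example, take BFGS steps with occasional DFP steps. DFP steps at $k=2,4,8,\dots$ are always harmless, but DFP steps at $k=1,4,9,\dots$ can destroy convergence.
3. If the Jacobian is locally Hölder continuous, $\phi_k$ may tend to $1$ logarithmically. In the Lipschitz case $\phi_k^c<\phi_k\le1-\ell(\ln(k+3))^{-1/3}$ suffices (Theorem 4.2).

Our convergence proof uses the trace recursion of [5,6], but replaces their determinant estimate by a rank argument on $n+1$ consecutive steps. Throughout, $\|\cdot\|$ is the Euclidean norm, $g_k=g(x_k)$, $J=\nabla g$ and $J_k=J(x_k)$.

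Section 2 recalls the method and Section 3 states the algorithm. Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2. The Gauss-Newton-Based Broyden's Class Method [1,2]

The search direction is defined by

$$B_kd_k=-q_k,\qquad q_k=\frac{g(x_k+\alpha_{k-1}g_k)-g_k}{\alpha_{k-1}} . \tag{2.1}$$

By symmetry, $q_k$ approximates the gradient $J_kg_k$ of $\frac12\|g\|^2$. A steplength $\alpha$ is accepted if

$$\|g(x_k+\alpha d_k)\|^2-\|g_k\|^2\le-\sigma_1\|\alpha g_k\|^2-\sigma_2\|\alpha d_k\|^2+\varepsilon_k\|g_k\|^2, \tag{2.2}$$

where $\varepsilon_k>0$ and $\sum\varepsilon_k\le\varepsilon<\infty$. Every sufficiently small $\alpha>0$ is accepted when $g_k\neq0$. Put

$$s_k=x_{k+1}-x_k,\qquad \delta_k=g_{k+1}-g_k,\qquad y_k=g(x_k+\delta_k)-g_k,$$

so that $y_k\approx J_k^2s_k$. The update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{2.3}$$

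Let $B_k\succ0$ and $s_k^Ty_k>0$. It is well known (see [8]) that $B_{k+1}s_k=y_k$ and

$$\det B_{k+1}=\det B_k\left[(1-\phi_k)\frac{s_k^Ty_k}{s_k^TB_ks_k}+\phi_k\frac{y_k^TB_k^{-1}y_k}{s_k^Ty_k}\right]. \tag{2.4}$$

Moreover, $B_{k+1}\succ0$ exactly when

$$\phi_k>\phi_k^c=\frac1{1-u_k},\qquad u_k=\frac{(s_k^TB_ks_k)(y_k^TB_k^{-1}y_k)}{(s_k^Ty_k)^2}\ge1,$$

where $\phi_k^c=-\infty$ if $u_k=1$.

## 3. Algorithm

**Algorithm 1** (Li and Zhao [1])

Step 0: Choose $x_0$, a symmetric $B_0\succ0$, $r\in(0,1)$, $\sigma_1,\sigma_2,\alpha_{-1}>0$ and a positive summable sequence $\{\varepsilon_k\}$. Set $k=0$.

Step 1: If $g_k=0$, stop. Otherwise compute $d_k$ from (2.1).

Step 2: Let $\alpha_k$ be the largest of $1,r,r^2,\dots$ that satisfies (2.2).

Step 3: Set $x_{k+1}=x_k+\alpha_kd_k$.

Step 4: If $s_k^Ty_k>0$, take $\phi_k>\phi_k^c$ and apply (2.3). Otherwise set $B_{k+1}=B_k$; the value of $\phi_k$ is then immaterial.

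Step 5: Increase $k$ by one and return to Step 1.

The parameters $\phi_k$ may be prescribed or chosen adaptively.

## 4. Global Convergence

Let $g:\mathbb R^n\to\mathbb R^n$ be continuous, and put $R=e^{\varepsilon/2}\|g_0\|$ and $\Omega=\{x:\|g(x)\|\le R\}$. We use the assumption of [1].

**Assumption A.** The map $g$ is continuously differentiable on an open convex set $\Omega_1\supset\Omega$. On $\Omega_1$ the Jacobian is symmetric and satisfies $m\|d\|\le\|J(x)d\|\le M\|d\|$ for all $d$, where $m>0$.

Throughout this section Assumption A holds and the algorithm does not stop. The letters $c,C$ denote positive constants that may depend on the run but not on $k$. Put

$$\tau_k=\alpha_k+\frac{\|s_k\|}{\|g_k\|},\qquad h_k=\alpha_{k-1}\|g_k\|+\alpha_k\|g_{k+1}\|+(M+r^{-1})\|s_k\| .$$

**Lemma 4.1.** *The sequence $\|g_k\|$ converges, $\tau_k$ is bounded, $\sum h_k^2<\infty$, and*

$$\|g_k\|^2\le R^2\exp\Big(-\sigma\sum_{j<k}\tau_j^2\Big),\qquad\sigma=\tfrac12\min\{\sigma_1,\sigma_2\}. \tag{4.1}$$

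*The closed balls of some fixed radius about the iterates lie in a compact subset of $\Omega$. There is a zero $x^*$ of $g$ with $\|x_k-x^*\|\le\|g_k\|/m$ for all large $k$.*

**Proof.** By (2.2), $\|g_{k+1}\|^2\le(1+\varepsilon_k-\sigma\tau_k^2)\|g_k\|^2$. This gives (4.1), the boundedness of $\tau_k$, the convergence of $\|g_k\|$, and

$$\|g_k\|\le R_0:=\|g_0\|\prod_j(1+\varepsilon_j)^{1/2}<R.$$

Summing (2.2) gives $\sum(\alpha_k^2\|g_k\|^2+\|s_k\|^2)<\infty$, and hence $\sum h_k^2<\infty$.

Let $U=\{x:\|g(x)\|<R\}$. Since $\|J\|\le M$ on $U$, the closed ball of radius $(R-R_0)/(2M)$ about each iterate lies in $U$.

We now use Hadamard's path lifting argument. For $x\in U$, the inverse function theorem gives a path with $x(0)=x$ and $g(x(t))=(1-t)g(x)$. Its speed is at most $\|g(x)\|/m$, so it extends within $U$ to $t=1$. It ends at a zero $\pi(x)$ with $\|x-\pi(x)\|\le\|g(x)\|/m$.

Covering the path by finitely many neighborhoods on which $g$ is invertible shows that $\pi$ is continuous. The zeros of $g$ are isolated, so $\pi$ is locally constant. For large $k$ the segment $[x_k,x_{k+1}]$ lies in $U$, so $\pi(x_k)$ is eventually a fixed zero $x^*$. In particular the iterates are bounded, which gives the compactness statement. □

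For large $k$ define

$$\omega_k=\max_{\|x-x_k\|\le h_k}\|J(x)-J_k\|,\qquad e_k=\sqrt{\tau_k}+\omega_k,\qquad E_k=\max_{k\le j\le k+n}e_j .$$

By uniform continuity, $\omega_k\to0$. Integrating $J$ along segments gives

$$\|q_k-J_kg_k\|\le\omega_k\|g_k\|,\qquad\|q_{k+1}-J_kg_{k+1}\|\le\omega_k\|g_{k+1}\|,\qquad\|y_k-J_k^2s_k\|\le2M\omega_k\|s_k\|. \tag{4.2}$$

Consequently, for all large $k$, we have $s_k\ne0$ and

$$\tfrac m2\|g_k\|\le\|q_k\|\le M\|g_k\|,\qquad s_k^Ty_k\ge\tfrac{m^2}2\|s_k\|^2,\qquad\|y_k\|\le M^2\|s_k\|. \tag{4.3}$$

So the update is eventually never skipped. Denote

$$\hat s_k=\frac{s_k}{\|s_k\|},\qquad\hat q_k=\frac{q_k}{\|q_k\|},\qquad\hat y_k=\frac{y_k}{\sqrt{s_k^Ty_k}},\qquad w_k=\hat q_k-\frac{s_k^T\hat q_k}{s_k^Ty_k}\,y_k,$$

$$\cos\theta_k=-\hat q_k^T\hat s_k>0,\qquad a_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad b_k=\phi_ka_k\|w_k\|^2 .$$

Let $\hat w_k=w_k/\|w_k\|$, with $\hat w_k=\hat q_k$ if $w_k=0$. Since $B_ks_k=-\alpha_kq_k$, the update (2.3) becomes

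$$B_{k+1}=B_k+\hat y_k\hat y_k^T-a_k\hat q_k\hat q_k^T+b_k\hat w_k\hat w_k^T. \tag{4.4}$$

By the Cauchy-Schwarz inequality, the definitions and (4.3),

$$a_k\hat q_k\hat q_k^T\preceq B_k,\qquad\hat s_k^TB_k\hat s_k=a_k\cos^2\theta_k,\qquad\|\hat y_k\|\le C,\qquad\|w_k-\hat q_k\|+\|\hat w_k-\hat q_k\|\le C\cos\theta_k. \tag{4.5}$$

If $\sup\phi_k<\infty$, then also $b_k\le Ca_k$.

**Lemma 4.2.** *For all large $k$,*

$$\|\hat q_{k+1}-\hat q_k\|\le Ce_k,\qquad\min\{a_k^{-1/2},\cos\theta_k\}\le Ce_k. \tag{4.6}$$

**Proof.** By (4.2) and (4.3), $\|q_{k+1}-q_k\|\le C(\tau_k+\omega_k)\|q_k\|$. Since $\tau_k$ is bounded, the first inequality follows.

If $\alpha_k=1$, then $e_k\ge1$ and the second inequality is trivial. Otherwise the step $s'=s_k/r$ was rejected. Write $g(x_k+s')=g_k+\bar Js'$ with $\|\bar J-J_k\|\le\omega_k$. The failure of (2.2), the symmetry of $J_k$ and (4.2) give

$$-r^{-2}\big(\sigma_1\alpha_k^2\|g_k\|^2+\sigma_2\|s_k\|^2\big)<2q_k^Ts'+4\omega_k\|g_k\|\|s'\|+M^2\|s'\|^2 .$$

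Hence

$$-q_k^Ts_k\le C\alpha_k^2\|g_k\|^2+C(\tau_k+\omega_k)\|g_k\|\|s_k\|.$$

The left side equals both $\alpha_k\|q_k\|^2/a_k$ and $\|q_k\|\|s_k\|\cos\theta_k$. One of the two terms on the right is at least half of it. So either $a_k^{-1}\le C\alpha_k$ or $\cos\theta_k\le C(\tau_k+\omega_k)$. □

The next lemma shows that $n+1$ consecutive short steps force a large term in (4.4). It needs no lower safeguard on $\phi_k$.

**Lemma 4.3.** *Let $A_k=\max_{k\le j\le k+n}(a_j+|b_j|)$. There is $c_0>0$ such that $A_kE_k^2\ge c_0$ for all large $k$.*

**Proof.** Let $i,j$ range over $\{k,\dots,k+n\}$. If $a_j^{-1/2}\le Ce_j$ for some $j$, we are done. Otherwise (4.6) gives $\cos\theta_j\le CE_k$ for every $j$. Then (4.5) and (4.6) give

$$|\hat q_i^T\hat s_j|+|\hat w_i^T\hat s_j|\le CE_k\quad\text{for all }i,j .$$

Sum (4.4) from $k$ to $j-1$ and evaluate the quadratic form at $\hat s_j$. Since $B_k\succ0$,

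$$\sum_{i=k}^{j-1}(\hat y_i^T\hat s_j)^2\le a_j\cos^2\theta_j+\sum_{i=k}^{j-1}\Big[a_i(\hat q_i^T\hat s_j)^2+|b_i|(\hat w_i^T\hat s_j)^2\Big]\le CA_kE_k^2 .$$

The matrix $(\hat y_i^T\hat s_j)$ has order $n+1$ and rank at most $n$, so its determinant is zero. Its entries are bounded, and its diagonal entries are at least $m/\sqrt2$. In the expansion of the determinant, every term except the diagonal product contains an entry with $i<j$. Therefore $(m/\sqrt2)^{n+1}\le C\sqrt{A_k}\,E_k$. □

**Lemma 4.4.** *If $\sup\phi_k<\infty$, then $\cos\theta_k\le C(E_k+E_{k+1})$ for all large $k$.*

**Proof.** Suppose that $E_k+E_{k+1}=o(\cos\theta_k)$ along a subsequence, and take all limits along it. For $k<j\le k+n+1$, (4.6) gives

$$|\hat q_j^T\hat s_k|=(1+o(1))\cos\theta_k .$$

Put $t_j=\hat s_k^TB_j\hat s_k$. The secant equation gives $t_{k+1}\le M^2$.

Assume that $t_j=O(1)$ for some $j$ in this range. From $a_j\hat q_j\hat q_j^T\preceq B_j$ we get $a_j\cos^2\theta_k=O(1)$. Thus $a_j^{-1/2}/e_j\to\infty$, and (4.6) forces $\cos\theta_j\le Ce_j=o(\cos\theta_k)$. By (4.5),

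$$|\hat w_j^T\hat s_k|=(1+o(1))\cos\theta_k .$$

Now (4.4) gives

$$0<t_{j+1}=t_j+(\hat y_j^T\hat s_k)^2-a_j(\hat q_j^T\hat s_k)^2+b_j(\hat w_j^T\hat s_k)^2 .$$

Since $b_j\le Ca_j$, both $t_{j+1}$ and $b_j\cos^2\theta_k$ are bounded above. Since $t_{j+1}>0$, the quantity $b_j\cos^2\theta_k$ is also bounded below.

By induction on $j$, we obtain $A_{k+1}\cos^2\theta_k=O(1)$. Hence $A_{k+1}E_{k+1}^2\to0$, contrary to Lemma 4.3. □

**Lemma 4.5.** *If $\sup\phi_k<\infty$, there is a fixed matrix $G\succ0$ such that $w_k^TGw_k\le(1+o(1))\,\hat q_k^TG\hat q_k$.*

**Proof.** Suppose first that $\lim\|g_k\|>0$. Then (4.1) gives $\sum\tau_k^2<\infty$, so $e_k\to0$. Lemma 4.4 and (4.5) give $w_k-\hat q_k\to0$, and we take $G=I$.

Otherwise $x_k\to x^*$, and $y_k=Ks_k+o(\|s_k\|)$ with $K=J(x^*)^2$. For $G=K^{-1}$,

$$w_k^TGw_k=\hat q_k^TG\hat q_k-\frac{(s_k^T\hat q_k)^2}{s_k^TKs_k}+o(1).\qquad\square$$

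**Theorem 4.1.** *Let Assumption A hold, and let Algorithm 1 generate an infinite sequence with $\sup\phi_k<\infty$. There is a zero $x^*$ of $g$ such that, for every $\kappa>0$, there are $c,C>0$ with*

$$\|g_k\|+\|x_k-x^*\|\le C\exp(-cS_k(\kappa))\quad\text{for all }k .$$

*In particular, (1.3) implies $x_k\to x^*$.*

**Proof.** Put $T_k=\operatorname{Tr}(GB_k)>0$ and $\bar a_k=a_k\hat q_k^TG\hat q_k$. By (4.5), $\bar a_k\le T_k$. By (4.4),

$$T_{k+1}\le T_k+C_1-\bar a_k+b_k\hat w_k^TG\hat w_k. \tag{4.7}$$

If $\phi_k\ge0$ and $k$ is large, Lemma 4.5 bounds the last term by $(1+\kappa/4)\phi_k\bar a_k$. If $\phi_k<0$, that term is at most $-\lambda_{\min}(G)|b_k|$.

Call $k$ *exceptional* if $(1+\kappa/2)\phi_k>1$. Using $b_k\le Ca_k$, we find $c_1>0$ such that, for all large $k$,

$$T_{k+1}\le\begin{cases}(1+\kappa)\phi_kT_k+C_1,&k\text{ exceptional},\\ T_k+C_1-c_1(a_k+|b_k|),&\text{otherwise}.\end{cases} \tag{4.8}$$

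Let $Q_k$ be the product of $(1+\kappa)\phi_j$ over the exceptional $j<k$. Then $1\le Q_k\le P_k(\kappa)$, and each factor exceeds $(1+\kappa)/(1+\kappa/2)>1$.

Put $N=n+1$ and define $e_*>0$ by $c_0c_1/e_*^2=2NC_1$. Choose $k_0$ so that all the preceding estimates, and $\omega_j\le e_*/2$, hold from $k_0$ on. Divide the indices from $k_0$ on into consecutive blocks of length $N$. Give the block starting at $i$ the weight $1/Q_i$, and assign it to

- class 1 if it contains an exceptional index;
- class 2 if it contains none and $E_i\le e_*$;
- class 3 otherwise.

Let $W_1,W_2,W_3$ be the total weights of the complete blocks in $[k_0,k)$ of each class. The weights in class 1 decrease geometrically, so $W_1\le C$.

By (4.8), the ratio $T/Q$ increases over any block by at most $NC_1$ times its weight. Over a block of class 2 we have $c_1A_i\ge2NC_1$ by Lemma 4.3, so the ratio decreases by at least $NC_1$ times the weight. Since $T/Q$ stays positive, $W_2\le W_1+W_3+C$. Therefore

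$$S_k(\kappa)\le N(W_1+W_2+W_3)+C\le2NW_3+C .$$

Each block of class 3 has weight at most one and contains an index $j$ with $\sqrt{\tau_j}\ge e_*/2$. Thus

$$\sum_{j<k}\tau_j^2\ge(e_*/2)^4W_3\ge cS_k(\kappa)-C .$$

Lemma 4.1 completes the proof. □

**Corollary 4.1.** *Let Assumption A hold, and let $N_\ell(k)$ be the number of $j<k$ with $\phi_j>1-\ell$.*

*1) If $\limsup\phi_k<1$, then $x_k\to x^*$ R-linearly.*

*2) If $\phi_k\le1$ for all $k$, then (1.3) holds exactly when*

$$\liminf_{k\to\infty}\frac{N_\ell(k)}{\ln k}<\infty\quad\text{for some }\ell\in(0,1), \tag{4.9}$$

*and in that case $x_k\to x^*$.*

**Proof.** In case 1), $P_k(\kappa)$ is bounded for small $\kappa$, so $S_k(\kappa)\ge ck$.

If (4.9) holds and $\kappa$ is small, then $S_k(\kappa)\ge k(1+\kappa)^{-N_\ell(k)}$, which is unbounded. If (4.9) fails and $\kappa$ is given, choose $\ell$ with $(1+\kappa)(1-\ell)>1$. Then $P_k(\kappa)\ge k^2$ for large $k$. □

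Part 1) contains the theorem of [1]. Our proof is independent of the one given there. That proof passes from (4.15)-(4.16) of [1] to the trace bound (4.17) of [1], a step that appears to need $\cos\theta_k$ to be small. Lemmas 4.4 and 4.5 deal with this point.

**Theorem 4.2.** *Let Assumption A hold, and let $J$ be locally Hölder continuous on $\Omega_1$ with exponent $\beta\in(0,1]$. Put $p=\max\{4,2/\beta\}$ and fix $\ell\in(0,1)$. If*

$$\phi_k^c<\phi_k\le1-\ell_k,\qquad\ell_k=\ell\,(\ln(k+3))^{-1/(p-1)},$$

*then $x_k$ converges to a zero of $g$.*

**Proof.** By Lemma 4.1 it suffices to exclude $\lim\|g_k\|>0$. In that case $\sum\tau_k^2<\infty$. Since $\omega_k\le Ch_k^\beta$, the numbers $F_k=E_k+E_{k+1}$ satisfy $\sum F_k^p<\infty$. By Lemma 4.4 and (4.5), $\|w_k\|^2\le1+C_2F_k$ for large $k$.

Now call $k$ exceptional if $C_2F_k>\ell_k/2$. With $G=I$, (4.7) gives

$$T_{k+1}\le\begin{cases}(1+C_2F_k)T_k+C_1,&k\text{ exceptional},\\T_k+C_1-\tfrac14\ell_k(a_k+|b_k|),&\text{otherwise}.\end{cases}$$

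The number of exceptional $j<k$ is at most $C\sum_{j<k}F_j^p\ell_j^{-p}=O(\ln^2k)$. The product $Q_k$ of their factors $1+C_2F_j$ satisfies

$$\ln Q_k\le C\sum_{j<k}F_j^p\ell_j^{1-p}\le C\sum_{j<k}F_j^p\ln(j+3)=o(\ln k).$$

Use blocks of length $N=n+1$ as before. If the block starting at $i$ has no exceptional index, then $E_i\le C\ell_i$. Lemma 4.3 then gives $\ell_{i+n}A_i\ge c/\ell_i\to\infty$. So $T$ decreases by at least one over every sufficiently late block of this kind.

Up to iteration $k$, these blocks lower $T/Q$ by at least $ck/Q_k=k^{1-o(1)}$. The other blocks raise it by $O(\ln^2k)$. This contradicts $T_k>0$. □

## 5. Counterexamples

We now show that (1.3) is necessary. As in [11], we first prescribe a trajectory on which perturbed secant pairs keep one eigenvalue of $B_k$ large, and then realize it by corrections with disjoint supports. Here the construction must follow an arbitrary sequence $\{\phi_k\}$, and it must also control the auxiliary evaluations of $g$ and every rejected trial point.

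Write $\mathbf e_1,\mathbf e_2$ for the coordinate vectors of $\mathbb R^2$ and $x=(x^{(1)},x^{(2)})^T$.

**Lemma 5.1.** *Let $\phi_k\ge0$ and $S_\infty(\kappa)<\infty$ for every $\kappa>0$. For each $\eta\in(0,1/4]$ there are $2\times2$ matrices $\bar B_k\succ0$ and vectors $p_k,z_k,q_k$ with the following properties.*

*1) $p_k^Tz_k=1$, and $\bar B_{k+1}$ is the update (2.3) of $\bar B_k$ with step $p_k$, secant vector $z_k$ and parameter $\phi_k$.*

*2) $\bar B_k^{-1}q_k$ is a nonzero multiple of $p_k$.*

*3) The numbers $\chi_k=\|p_k-\mathbf e_1\|+\|z_k-\mathbf e_1\|+\|q_k-\mathbf e_2\|+\|\bar B_k^{-1}q_k\|$ tend to zero and are at most $C\eta$, with $C$ absolute.*

**Proof.** Choose integers $0=k_0<k_1<\cdots$ such that

$$(2^{-i}\eta)^{-4}\sum_{k\ge k_i}\frac1{P_k(4^{-i}\eta^2)}\le2^{-i}\qquad(i\ge1).$$

Put $\eta_k=2^{-i}\eta$ for $k_i\le k<k_{i+1}$. Let $M_k=\max\{1,(1+\eta_k^2)\phi_k\}$ and $\tilde P_k=\prod_{j<k}M_j$. Since $\eta_k$ is nonincreasing, $\tilde P_k\ge P_k(\eta_k^2)$. Hence

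$$\Lambda:=\sum_k\eta_k^{-4}/\tilde P_k<\infty .$$

We shall choose scalars $t_k,\gamma_k$, starting from $t_{-1}=\gamma_{-1}=0$, and set

$$p_k=(1,t_k)^T,\qquad n_k=(-t_k,1)^T,\qquad z_k=\mathbf e_1+\gamma_kn_k,\qquad\rho_k=t_k-t_{k-1}.$$

Then $p_k^Tz_k=1$. Take $\bar B_0=\operatorname{diag}(1,5\Lambda)$ and define $\bar B_k$ by the update. The secant equation gives

$$\bar B_k=z_{k-1}z_{k-1}^T+\lambda_kn_{k-1}n_{k-1}^T,\qquad\lambda_k=\det\bar B_k,\qquad\lambda_0=5\Lambda.$$

It follows that

$$p_k^T\bar B_kp_k=(1+\gamma_{k-1}\rho_k)^2+\lambda_k\rho_k^2,\qquad z_k^T\bar B_k^{-1}z_k\ge(z_k^Tp_{k-1})^2=(1-\gamma_k\rho_k)^2 .$$

Since $\phi_k\ge0$, formula (2.4) yields

$$\lambda_{k+1}\ge\phi_k\lambda_k(1-\gamma_k\rho_k)^2+\frac{(1-\phi_k)\lambda_k}{(1+\gamma_{k-1}\rho_k)^2+\lambda_k\rho_k^2}. \tag{5.1}$$

Assume inductively that $\lambda_k\ge\eta_k^{-4}$, which holds for $k=0$. There are two cases.

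(a) $M_k>1$. Take $t_k=\pm\eta_k$ with $t_kt_{k-1}\le0$, so that $|\rho_k|\ge\eta_k$, and take $\gamma_k=-\eta_k^2/\rho_k$. The last term of (5.1) is at least $-\phi_k\eta_k^{-2}\ge-\phi_k\lambda_k\eta_k^2$. Hence $\lambda_{k+1}\ge(1+\eta_k^2)\phi_k\lambda_k=M_k\lambda_k$.

(b) $M_k=1$, so that $\phi_k<1$. Take $\gamma_k=0$ and $\rho_k=\pm1/(\lambda_k\eta_k)$ with $\rho_kt_{k-1}\le0$. The denominator in (5.1) is at most $1+3|\rho_k|+\lambda_k\rho_k^2$. From $1/(1+t)\ge1-t$ we get $\lambda_{k+1}\ge\lambda_k-4\eta_k^{-2}$.

In both cases $\lambda_{k+1}\ge M_k\lambda_k-4\eta_k^{-2}$. Summation gives

$$\frac{\lambda_{k+1}}{\tilde P_{k+1}}\ge5\Lambda-4\Lambda\ge\frac{\eta_{k+1}^{-4}}{\tilde P_{k+1}},$$

which closes the induction.

Case (a) occurs infinitely often because $\tilde P_k\to\infty$. In case (a) we have $|t_k|=\eta_k$, and in case (b) we have $|t_k|\le\max\{|t_{k-1}|,\eta_k\}$. Thus $|t_k|\le\eta$ and $t_k\to0$. In both cases $|\gamma_k|\le\eta_k$ and $\lambda_k|\rho_k|\ge\eta_k^{-1}$. Properties 2) and 3) follow on taking

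$$q_k=\frac{\bar B_kp_k}{\lambda_k\rho_k}=n_{k-1}+\frac{1+\gamma_{k-1}\rho_k}{\lambda_k\rho_k}\,z_{k-1}.\qquad\square$$

**Theorem 5.1.** *Let $\phi_k\ge0$ violate (1.3), and let $n\ge2$, $r\in(0,1/2)$ and $\sigma_1,\sigma_2>0$. There are $f\in C^2(\mathbb R^n)$ with $\frac12I\preceq\nabla^2f\preceq\frac72I$, initial data $x_0,B_0,\alpha_{-1}$, and a positive summable sequence $\{\bar\varepsilon_k\}$ with the following property. Whenever $0<\varepsilon_k\le\bar\varepsilon_k$, Algorithm 1 applied to $g=\nabla f$ with the parameters $\phi_k$ gives $x_k\to0$ and $\|g_k\|\to1$.*

**Proof.** It suffices to treat $n=2$. For larger $n$, add half the sum of squares of the other coordinates to $f$, and extend $x_0$ by zeros and $B_0$ by an identity block.

Apply Lemma 5.1 with $\eta$ small, and put $\mu_k=\sup_{j\ge k}\sqrt{\chi_j}$. Then $\mu_k>0$ decreases to zero and $\mu_0\le C\sqrt\eta$. The constants below are independent of $k$ and $\eta$.

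*Step 1: the trajectory.* Set $B_k=9\bar B_k$, $d_k=-B_k^{-1}q_k$ and $\alpha_{-1}=\mu_0$. Write $s_k=\alpha_kd_k$ and $l_k=\|s_k\|$, so that $l_k\le\mu_k^2\alpha_k$. Choose each $\alpha_k$ as a power of $r$ so small that

$$\alpha_k\le\mu_k\alpha_{k-1},\qquad l_k\le\mu_k^2l_{k-1}\ \ (k\ge1),\qquad\sigma_1\alpha_k^2+\sigma_2l_k^2\le\mu_k^2l_k. \tag{5.2}$$

Let $x_k=-\sum_{j\ge k}s_j$. Then

$$x_{k+1}=O(\mu_k^2l_k),\qquad x_k=-s_k+O(\mu_k^2l_k),\qquad s_k=\pm l_k\mathbf e_1+O(\mu_k^2l_k). \tag{5.3}$$

We have $s_k=s_k^{(1)}p_k$. Put $y_k=9s_k^{(1)}z_k=9s_k+O(\mu_k^2l_k)$. By homogeneity, $B_k,s_k,y_k$ satisfy (2.3).

*Step 2: a first function.* Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$\mu(t)=\sum_k(\mu_k-\mu_{k+1})\,\zeta(t/l_k),\qquad V(x)=x^{(2)}\|x\|\,\mu(\|x\|).$$

The function $\mu$ is nondecreasing and equals $\mu_k$ on $[l_k/2,4l_k]$. The quantity $\mu+t|\mu'|+t^2|\mu''|$ is $O(\mu_0)$ and tends to zero as $t\to0$. Hence $V\in C^2$, $\|\nabla^2V\|\le C\mu_0$ and $\nabla^2V(0)=0$. For $x\neq0$,

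$$\nabla V(x)=\|x\|\mu\,\mathbf e_2+x^{(2)}(\mu+\|x\|\mu')\frac x{\|x\|},\qquad\text{so}\qquad\partial_2V(x)\ge\|x\|\mu(\|x\|). \tag{5.4}$$

In particular, for $\nu\in\{-1,2\}$,

$$x=\nu s_k+O(\mu_kl_k)\quad\Longrightarrow\quad\nabla V(x)=|\nu|\mu_kl_k\mathbf e_2+O(\mu_k^2l_k). \tag{5.5}$$

Let $D=\operatorname{diag}(3,1)$, and put

$$f_0(x)=x^{(2)}+\tfrac12x^TDx+V(x),\qquad\tilde g=\nabla f_0 .$$

*Step 3: the auxiliary evaluations.* By (5.3) and (5.5),

$$\delta_k:=\tilde g(x_{k+1})-\tilde g(x_k)=3s_k-\mu_kl_k\mathbf e_2+O(\mu_k^2l_k).$$

So $x_k':=x_k+\delta_k=2s_k+O(\mu_kl_k)$. Applying (5.5) again gives

$$\tilde g(x_k')-\tilde g(x_k)=D\delta_k+\mu_kl_k\mathbf e_2+O(\mu_k^2l_k)=9s_k+O(\mu_k^2l_k).$$

The discrepancy $m_k'=y_k-\tilde g(x_k')+\tilde g(x_k)$ is therefore $O(\mu_k^2l_k)$.

Next, $\tilde g(x_k)=\mathbf e_2+O(l_k)$, and so

$$x_k'':=x_k+\alpha_{k-1}\tilde g(x_k)=\alpha_{k-1}(\mathbf e_2+O(\mu_0)).$$

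The discrepancy $m_k''=\alpha_{k-1}q_k-\tilde g(x_k'')+\tilde g(x_k)$ satisfies

$$\frac{\|m_k''\|}{\alpha_{k-1}}\le C\Big(\chi_k+l_k+\max_{\|x\|\le2\alpha_{k-1}}\|\nabla^2V(x)\|\Big).$$

The right side is $O(\mu_0)$ and tends to zero.

Let $U_k'$ be the ball of radius $l_k/4$ about $x_k'$, and let $U_k''$ be the ball of radius $\alpha_{k-1}/4$ about $x_k''$. For small $\eta$,

$$U_k'\subset\{\tfrac32l_k\le\|x\|\le\tfrac52l_k,\ |x^{(2)}|<|x^{(1)}|\},\qquad U_k''\subset\{\tfrac12\alpha_{k-1}\le\|x\|\le2\alpha_{k-1},\ |x^{(1)}|<x^{(2)}\}.$$

By (5.2) and (5.3), all these balls are disjoint and contain neither an iterate nor the origin.

For each ball, with center $\bar x$, radius $\varrho$ and discrepancy $\bar m$, add to $f_0$ the function

$$\psi(x)=\big(1-\zeta(\|x-\bar x\|/\varrho)\big)\,\bar m^T(x-\bar x).$$

It is supported in the ball, and

$$\nabla\psi(\bar x)=\bar m,\qquad\|\nabla\psi\|\le C\|\bar m\|,\qquad\|\nabla^2\psi\|\le C\|\bar m\|/\varrho .$$

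The $C^2$ norms of these corrections are $O(\mu_0)$ and tend to zero, and their supports are disjoint. Hence the resulting function $f$ is $C^2$, and $\|\nabla^2f-D\|\le1/2$ for small $\eta$. With $g=\nabla f$, the formulas of Section 2 produce exactly the prescribed $q_k$ and $y_k$.

*Step 4: the line search.* By (5.3), (5.5) and $l_k\le\mu_k^2$,

$$\|g_k\|^2=1+2\mu_kl_k+O(\mu_k^2l_k)\le2,\qquad\|g_{k+1}\|^2=1+O(\mu_k^2l_k). \tag{5.6}$$

Together with the last inequality in (5.2), this shows that $\alpha_k$ satisfies (2.2) when $\eta$ is small.

Every larger trial steplength gives a point $x=x_{k+1}+(r^{-j}-1)s_k$ with $j\ge1$. For such a point,

$$\|x\|\ge(r^{-1}-1-C\mu_k^2)\,l_k\ge l_k/2,\qquad|x^{(2)}|\le C\mu_k^2\|x\|.$$

So $\mu(\|x\|)\ge\mu_k$, and $x$ lies in no ball $U_i''$. If $x\in U_i'$, then $\mu(\|x\|)=\mu_i$, and the gradient of the correction is at most $C\mu(\|x\|)^2\|x\|$. In every case (5.4) gives

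$$\|g(x)\|\ge\partial_2f(x)\ge1+(1-C\mu_0)\|x\|\mu(\|x\|)\ge1+(r^{-1}-1-C\mu_0)\mu_kl_k .$$

Since $r<1/2$, it follows from (5.6) that, for small $\eta$,

$$\|g(x)\|^2-\|g_k\|^2\ge(r^{-1}-2)\mu_kl_k=:2\bar\varepsilon_k .$$

If $\varepsilon_k\le\bar\varepsilon_k$, the trial point $x$ is therefore rejected. The sequence $\bar\varepsilon_k$ is summable by (5.2).

By induction, Algorithm 1 generates the prescribed trajectory. Finally, $x_k\to0$ and $g(0)=\mathbf e_2$. □

**Theorem 5.2.** *Let $n\ge2$, and let $\{\bar\phi_k\}$ be a bounded nonnegative sequence. The following statements are equivalent, where 2) and 3) range over all $g$ satisfying Assumption A and all data in Step 0.*

*1) The sequence $\{\bar\phi_k\}$ satisfies (1.3).*

*2) Every infinite run with $\phi_k=\bar\phi_k$ has $\liminf\|g_k\|=0$.*

*3) Every infinite run with $\phi_k^c<\phi_k\le\bar\phi_k$ converges to a zero of $g$.*

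**Proof.** Lowering the parameters cannot decrease $S_k(\kappa)$, so Theorem 4.1 shows that 1) implies 3). Clearly 3) implies 2). Theorem 5.1 shows that 2) implies 1). □

**Example 1.** For parameters in $[0,1]$, the exact condition is (4.9). It fails for every sequence that tends to $1$. It also fails when DFP is used at the perfect squares and BFGS elsewhere.

**Example 2.** Let $\phi_k=\Phi\ge1$ for $k=2,4,8,\dots$, and let $\phi_k=0$ otherwise. Then $S_\infty(\kappa)$ diverges exactly when $\sum_j2^j((1+\kappa)\Phi)^{-j}$ does. So global convergence is guaranteed if and only if $\Phi<2$.

## 6. Conclusion

Under Assumption A, condition (1.3) determines exactly which bounded nonnegative parameter sequences make Algorithm 1 globally convergent for $n\ge2$. Lowering the parameters keeps convergence as long as the matrices stay positive definite.

The results have the following limits. The constants in Theorem 4.1 depend on the run. The counterexamples use $r<1/2$ and rapidly decreasing $\varepsilon_k$, so a fixed choice such as $\varepsilon_k=(k+1)^{-2}$ may admit more sequences. Theorem 4.2 shows that smoother Jacobians do admit more sequences, and we do not claim that its exponent is optimal.

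## 7. References

[1] X. Li and X. Zhao, "A Gauss-Newton-Based Broyden's Class Algorithm for Parameters of Regression Analysis," *Applied Mathematics*, Vol. 2, 2011, pp. 39-46.

[2] D. Li and M. Fukushima, "A Globally and Superlinearly Convergent Gauss-Newton-Based BFGS Method for Symmetric Nonlinear Equations," *SIAM Journal on Numerical Analysis*, Vol. 37, 1999, pp. 152-172.

[3] G.-Z. Gu, D.-H. Li, L. Qi and S.-Z. Zhou, "Descent Directions of Quasi-Newton Methods for Symmetric Nonlinear Equations," *SIAM Journal on Numerical Analysis*, Vol. 40, 2002, pp. 1763-1774.

[4] D. Li and M. Fukushima, "A Derivative-Free Line Search and DFP Method for Symmetric Equations with Global and Superlinear Convergence," Technical Report 98010, Department of Applied Mathematics and Physics, Kyoto University, 1998.

[5] M. J. D. Powell, "Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches," *SIAM-AMS Proceedings*, Vol. 9, 1976, pp. 53-72.

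[6] R. H. Byrd, J. Nocedal and Y. Yuan, "Global Convergence of a Class of Quasi-Newton Methods on Convex Problems," *SIAM Journal on Numerical Analysis*, Vol. 24, 1987, pp. 1171-1190.

[7] Y. Zhang and R. P. Tewarson, "Quasi-Newton Algorithms with Updates from the Preconvex Part of Broyden's Family," *IMA Journal of Numerical Analysis*, Vol. 8, 1988, pp. 487-509.

[8] R. H. Byrd, D. C. Liu and J. Nocedal, "On the Behavior of Broyden's Class of Quasi-Newton Methods," *SIAM Journal on Optimization*, Vol. 2, 1992, pp. 533-557.

[9] Q. Jin, R. Jiang and A. Mokhtari, "Non-Asymptotic Global Convergence Analysis of BFGS with the Armijo-Wolfe Line Search," arXiv:2404.16731, 2024.

[10] A. Rodomanov, "Global Complexity Analysis of BFGS," arXiv:2404.15051, 2024.

[11] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the Nonconvergence of the DFP Method," arXiv:2608.21708, 2026.
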